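\documentclass{amsart}
\usepackage{amsmath,amssymb,cite}

\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{ex}[thm]{Example}
\newtheorem{defn}[thm]{Definition}

\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\OO}{\mathcal{O}}
\newcommand{\mm}{\mathfrak{m}}
\newcommand{\gn}{\operatorname{gn}}
\newcommand{\ord}{\operatorname{ord}}

\title{The Guessing Number Problem on Shift Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
The shift graph $G(n;a,b)$, where $\gcd(a,b,n)=1$, has vertex set $\Z_n$ and edges $v\to v+a$ and $v\to v+b$. We show that its vector-linear guessing number, over any field, is governed by a toric surface blown up at one point. It is $\sqrt n$ unless this surface has a negative curve besides the exceptional one, in which case it is an explicit rational number read from that curve. We also determine the asymptotic guessing number, with non-linear strategies allowed, whenever $ai+bj\equiv0 \pmod n$ has a non-zero solution with $|i|,|j|,|i+j|\le\sqrt n$. For prime $n\to\infty$ this covers a proportion $9/\pi^2\approx 91\%$ of all shift graphs. As an application, the clock network of length $n$ with coprime jumps $a<r$ is vector-linearly solvable over every finite field if $n\ge r^2$, and over no field if $n<r^2-r$ and $\gcd(n,r)=1$.
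\end{abstract}

\maketitle

\section{The Guessing Number Problem}

Riis \cite{Riis} reduced the solvability of a multiple unicast network to the computation of a guessing number (Definition~\ref{defn:gn}), and asked about the guessing numbers of clock digraphs. The clock digraphs with two jumps are the shift graphs of Wu, Cameron and Riis \cite{WCR}. Theorem~\ref{thm:linear} gives a formula for the linear guessing number of every shift graph. Theorem~\ref{thm:general} shows that, for most shift graphs, no other strategy does better.

\begin{defn}
Let $a$ and $b$ be distinct non-zero residues modulo $n$. The \emph{shift graph} $G=G(n;a,b)$ has vertex set $\Z_n$ and an edge from each $v$ to $v+a$ and to $v+b$. We always assume that $\gcd(a,b,n)=1$, since otherwise $G$ is a disjoint union of smaller shift graphs.
\end{defn}

\begin{defn}
\label{defn:gn}
A \emph{strategy} on $G$ over an alphabet $\Sigma$ is a family of functions $\phi_v:\Sigma^2\to\Sigma$. A \emph{fixed point} is a tuple $X\in\Sigma^{\Z_n}$ with
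$$X_v=\phi_v(X_{v-a},X_{v-b})\qquad\text{for all } v\in\Z_n.$$
The \emph{guessing number} $\gn(G,s)$ is the logarithm, to base $s$, of the largest number of fixed points of a strategy with $|\Sigma|=s$. The \emph{asymptotic guessing number} is $\gn(G)=\sup_{s\ge2}\gn(G,s)$.
\end{defn}

\begin{defn}
A strategy is \emph{linear} over a field $K$, with \emph{block length} $t$, if $\Sigma=K^t$ and each $\phi_v$ is linear. Its \emph{rate} is the dimension of its space of fixed points, divided by $t$. The \emph{linear guessing number} $\gamma_K(G)$ is the supremum of these rates over all block lengths.
\end{defn}

If $K$ is finite then $\gamma_K(G)\le\gn(G)$. In the language of index coding, $n-\gamma_K(G)$ is the fractional minrank of $G$.

\begin{defn}
The \emph{lattice} of $G(n;a,b)$ is
$$\Lambda=\{(i,j)\in\Z^2 : ai+bj\equiv0 \pmod n\}.$$
It has index $n$ in $\Z^2$. We use the norm $\|(i,j)\|=\max(|i|,|j|,|i+j|)$, whose unit ball is a hexagon of area $3$. A vector of $\Lambda$ is \emph{primitive} if it belongs to a basis of $\Lambda$.
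\end{defn}

Let $e_1,e_2$ be the standard basis of $\Z^2$, and identify $\Z^2/\Lambda$ with $\Z_n$ by $(i,j)\mapsto-ai-bj$. The fixed points of a strategy are then the $\Lambda$-periodic solutions $X:\Z^2\to\Sigma$ of
\begin{equation}
\label{eq:rule}
X_v=\phi_v(X_{v+e_1},X_{v+e_2}),
\end{equation}
where $\phi_v$ depends only on $v$ modulo $\Lambda$.

\begin{defn}
For $0<a<r<n$, the \emph{clock network} $N_n(\{a,r\})$ has nodes $1,\dots,n+r$. The first $r$ nodes hold inputs from $\Sigma$. Each later node $k$ computes an element of $\Sigma$ from the values at $k-a$ and $k-r$. These functions \emph{solve} the network if, for all inputs, node $n+i$ has the same value as node $i$ for $1\le i\le r$.
\end{defn}

\begin{thm}[\cite{Riis}]
\label{thm:riis}
A family of functions solves $N_n(\{a,r\})$ if and only if, as a strategy on $G(n;a,r)$, it has $|\Sigma|^r$ fixed points. For linear functions the condition is that the rate is $r$.
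\end{thm}

Upper and lower bounds for shift graphs were given in \cite{WCR}, and cycle packings were studied in \cite{Wu}. Atkins \cite{Atkins} solved the clock networks with coprime jumps over every alphabet for $n\ge3r^3$. So $\gn(G(n;a,r))=r$ when the jumps are coprime and at most $(n/3)^{1/3}$. The undirected cycle $G(n;1,-1)$ has $\gn=n/2$ \cite{BKL,CM}. Further exact values come from cyclic codes \cite{GR}, and the analogous problem on the infinite line is treated in \cite{BEGWY}.

Let $(i,j)$ be a shortest non-zero vector of $\Lambda$, with norm $w$. Theorem~\ref{thm:general} states that if $w^2\le n$, then $\gn(G)=w$ when $ij<0$ and $\gn(G)=n/w$ when $ij\ge0$. For large prime $n$ this applies to about $91\%$ of shift graphs (Corollary~\ref{cor:density}). When $w^2>n$ we locate $\gn(G)$ only within a factor $4/3$. The formula for $\gamma_K(G)$ needs no such restriction, and it places the threshold for linear solvability of $N_n(\{a,r\})$ at $r^2-O(r)$ for coprime jumps (Corollary~\ref{cor:clock}). Unlike those of \cite{Atkins}, our constructions choose the size of the alphabet.

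\section{Linear Strategies}

We show that linear strategies correspond to plane curves which avoid the origin and are very singular at $(1,1)$. The best such curves are then found by intersection theory.

A linear strategy over the algebraic closure $\overline K$ is defined over a finite extension $K'$ of $K$. Regarding $K'$ as a vector space over $K$ gives a strategy over $K$ with the same rate. Extension of scalars also preserves rates. So exactly the same rates occur over $K$ and $\overline K$, and we take $K$ to be algebraically closed in the propositions of this section.

\begin{defn}
Let $K[\Z^2]=K[x^{\pm1},y^{\pm1}]$, and let $K[\Lambda]$ be the subring spanned by the $x^iy^j$ with $(i,j)\in\Lambda$. Thus $K[\Lambda]=K[u_1^{\pm1},u_2^{\pm1}]$, where the monomials $u_1,u_2$ correspond to a basis of $\Lambda$. Let $\mm$ be the ideal $(u_1-1,u_2-1)$ of $K[\Lambda]$. Write a non-zero $f\in K[\Lambda]$ as $x^iy^jf^\circ$, where $f^\circ\in K[x,y]$ is divisible by neither $x$ nor $y$.
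\begin{itemize}
\item The \emph{degree} $d(f)$ is the total degree of $f^\circ$.
\item The \emph{multiplicity} $m(f)$ is the largest $k$ with $f\in\mm^k$.
\item $f$ is \emph{anchored} if $f^\circ(0,0)\ne0$.
\item $f$ is \emph{negative} if it is irreducible in $K[\Lambda]$ and $d(f)^2<n\,m(f)^2$.
\end{itemize}
\end{defn}

Both $d$ and $m$ are additive on products, and $d(f)=0$ only for units. A product is anchored if and only if each factor is. If $(i,j)\in\Lambda$ is primitive, then the binomial $f=1-x^iy^j$ is irreducible in $K[\Lambda]$, and
\begin{equation}
\label{eq:binomial}
m(f)=1,\qquad d(f)=\|(i,j)\|,\qquad f\text{ is anchored}\iff ij\ge0.
\end{equation}

\begin{prop}
\label{prop:bezout}
If $f,g\in K[\Lambda]$ are non-zero and coprime, then
$$n\,m(f)\,m(g)\le d(f)\,d(g).$$
In particular, up to units there is at most one negative polynomial.
\end{prop}
\begin{proof}
The dimension of $K[\Lambda]/(f,g)$ is finite. It is at least the local intersection number at $\mm$, and so at least $m(f)m(g)$. Since $K[\Z^2]$ is free of rank $n$ over $K[\Lambda]$, the dimension of $K[\Z^2]/(f^\circ,g^\circ)$ is finite and at least $n\,m(f)m(g)$. Finiteness shows that $f^\circ$ and $g^\circ$ have no common factor. By B\'ezout's theorem this dimension is at most $d(f)d(g)$.
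\end{proof}

The determinant in the next proof is a block version of the spectral curve of the hexagonal dimer model \cite{KO}.

\begin{prop}
\label{prop:strategy2curve}
If a linear strategy has rate $\rho>0$, then there is an anchored non-unit $f$ with $n\,m(f)/d(f)\ge\rho$.
\end{prop}
\begin{proof}
Let the strategy be $X_v=A_vX_{v-a}+B_vX_{v-b}$, with block length $t$. Let $M(x,y)$ be the $nt\times nt$ matrix of the map
$$X\mapsto\big(X_v-xA_vX_{v-a}-yB_vX_{v-b}\big)_{v\in\Z_n},$$
and let $f=\det M$. Then $f(0,0)=1$ and $\deg f\le nt$.

For each $v\in\Z_n$ choose a monomial $\theta_v=x^iy^j$ with $ai+bj\equiv v$. Divide block row $v$ by $\theta_v$, and multiply block column $v$ by $\theta_v$. The determinant is unchanged. The new entries lie in $K[\Lambda]$, because $x\theta_{v-a}/\theta_v$ and $y\theta_{v-b}/\theta_v$ do. So $f\in K[\Lambda]$. Modulo $\mm$ the new matrix is $M(1,1)$, whose kernel has dimension $\rho t$. After column operations over $K$, there are therefore $\rho t$ columns with all entries in $\mm$. Hence $m(f)\ge\rho t$.
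\end{proof}

The converse holds with no loss. We use the classical construction of a determinantal representation from a line bundle without cohomology, which goes back to Dixon. See \cite{Beauville}, and \cite{KV} for singular curves.

\begin{prop}
\label{prop:curve2strategy}
If $f$ is an anchored non-unit, then there is a linear strategy of block length $d(f)$ whose space of fixed points has dimension at least $n\,m(f)$.
\end{prop}
\begin{proof}
Let $Z$ be the finite set of points of $(K^*)^2$ at which $u_1=u_2=1$. Fix an irreducible factor $g$ of $f^\circ$ in $K[x,y]$, of degree $\delta$. Let $C$ be the normalisation of the projective closure of $\{g=0\}$. Let $L$ be the pull-back to $C$ of the line at infinity, an effective divisor of degree $\delta$. For each $Q\in C$ lying over $Z$ put
$$k_Q=\min\big(\ord_Q(u_1-1),\ord_Q(u_2-1)\big),$$
and let $D_g=\sum k_QQ$. We first construct a strategy of block length $\delta$ with $\deg D_g$ independent fixed points.

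A general divisor class of degree $\operatorname{genus}(C)-1$ has $H^0=H^1=0$. Choose a divisor $F$ in such a class, with support disjoint from $D_g$. For $k\ge0$ we have $H^1(F+kL)=0$, so the space of rational functions $V_k=H^0(F+kL)$ has dimension $k\delta$. Since $g(0,0)\ne0$, the sections $x$ and $y$ of $\OO(L)$ have no common zero. They give an exact sequence
$$0\to\OO(F+(k-1)L)\to\OO(F+kL)^{2}\xrightarrow{(x,y)}\OO(F+(k+1)L)\to0.$$
Taking sections, we obtain
\begin{equation}
\label{eq:generate}
V_{k+1}=xV_k+yV_k\qquad(k\ge1).
\end{equation}
As $V_1\subset V_2$, there are linear maps $A,B:V_1\to V_1$ such that
$$\sigma=x\,A\sigma+y\,B\sigma\qquad\text{for all }\sigma\in V_1.$$
Take the dual space $V_1^*$ as alphabet, with the strategy $X_v=X_{v+e_1}\circ A+X_{v+e_2}\circ B$.

Let $W=H^0(\OO_{D_g})$, an algebra of dimension $\deg D_g$. Let $\pi$ denote reduction to $W$ of functions regular on the support of $D_g$. For $\psi\in W^*$ define
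$$X_{(i,j)}(\sigma)=\psi\big(\pi(x^iy^j\sigma)\big)\qquad(\sigma\in V_1).$$
This solves (\ref{eq:rule}) by the choice of $A$ and $B$. It is $\Lambda$-periodic because $\pi(u_1)=\pi(u_2)=1$. If $X=0$, then (\ref{eq:generate}) shows that $\psi$ vanishes on every $\pi(V_k)$. For large $k$ we have $H^1(F+kL-D_g)=0$, so $\pi(V_k)=W$ and $\psi=0$. Thus $W^*$ embeds in the space of fixed points.

Now take the direct sum of these strategies over the irreducible factors $g$ of $f^\circ$, with repetition. Its block length is $d(f)$, so it remains to prove that $\sum_g\deg D_g=n\,m(f)$. Let $h$ be a general linear combination of $u_1-1$ and $u_2-1$. Then $\ord_Qh=k_Q$ at each of the finitely many points $Q$ above, and $K[\Lambda]_\mm/(f,h)$ has dimension $m(f)$. Tensoring this algebra with $K[\Z^2]$ multiplies its dimension by $n$, and gives the product of the local algebras of $(f^\circ,h)$ at the points of $Z$. Writing $I_P$ for the local intersection number, we get
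$$n\,m(f)=\sum_{P\in Z}I_P(f^\circ,h)=\sum_g\sum_{P\in Z}I_P(g,h)=\sum_g\sum_Q\ord_Qh=\sum_g\deg D_g.\qedhere$$
\end{proof}

\begin{defn}
\label{defn:surface}
Let $\Delta$ be the triangle with vertices $(0,0),(n,0),(0,n)\in\Lambda$. Let $Y$ be the toric surface of $\Delta$ with respect to the lattice $\Lambda$, and let $H$ be the corresponding ample divisor. Let $\widetilde Y$ be the blow-up of $Y$ at $u_1=u_2=1$, with exceptional curve $E$. Put $\varepsilon=d(f)/m(f)$ if there is a negative polynomial $f$, and $\varepsilon=\sqrt n$ otherwise.
\end{defn}

The inclusion $\Lambda\subset\Z^2$ gives a finite map $\PP^2\to Y$ of degree $n$, under which $H$ pulls back to $\OO(n)$. If $g\in K[\Lambda]$ is irreducible, the plane curve $\{g^\circ=0\}$ pushes forward to $n$ times the closure of $\{g=0\}$ in $Y$. Let $C_g\subset\widetilde Y$ be the strict transform of this closure. The projection formula and the definition of $m$ give
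\begin{equation}
\label{eq:numbers}
H^2=n,\qquad H\cdot C_g=d(g),\qquad E\cdot C_g=m(g).
\end{equation}
Since $Y$ has Picard number one, $C_g^2=d(g)^2/n-m(g)^2$. So negative polynomials correspond to the curves on $\widetilde Y$, other than $E$, of negative self-intersection, and $\varepsilon$ is the Seshadri constant of $H$ at the blown-up point. Such curves have been studied at length in connection with symbolic Rees algebras \cite{Cutkosky,KM,GGK1,GGK2}. The positive characteristic argument below follows Cutkosky \cite{Cutkosky}.

\begin{prop}
\label{prop:existence}
For every rational $\rho$ with $0<\rho<\varepsilon$, there is an anchored non-unit $g$ with $n\,m(g)/d(g)\ge\rho$. If $K=\overline{\F}_p$ and $\varepsilon<\sqrt n$, then this also holds for $\rho=\varepsilon$.
\end{prop}
\begin{proof}
The irreducible curves on $\widetilde Y$ are $E$, the three toric boundary curves and the curves $C_g$. Every irreducible $g$ has $d(g)\ge\varepsilon\,m(g)$ and $d(g)>0$. By (\ref{eq:numbers}), the class $H-\rho E$ meets every curve positively, and its square is $n-\rho^2>0$. It is therefore ample by the Nakai--Moishezon criterion \cite{Kleiman}, and some multiple $k(H-\rho E)$ has no base points.

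If $\rho=\varepsilon<\sqrt n$, the class is rational, nef and big. On a projective surface over $\overline{\F}_p$, every nef and big line bundle has a power without base points \cite{Keel}. So the same conclusion holds.

The sections of $k(H-\rho E)$ are the elements of $\mm^{k\rho}$ with exponents in $k\Delta$. Choose a section $g$ which is non-zero at the torus-fixed point belonging to the vertex $(0,0)$. Then $g$ has a non-zero constant term, $d(g)\le kn$ and $m(g)\ge k\rho$.
\end{proof}

\begin{thm}
\label{thm:linear}
For any shift graph $G=G(n;a,b)$ and any field $K$,
$$\gamma_K(G)=\begin{cases}
n\,m(f)/d(f)&\text{if $\overline K[\Lambda]$ has a negative polynomial $f$ which is anchored,}\\
d(f)/m(f)&\text{if it has a negative polynomial $f$ which is not anchored,}\\
\sqrt n&\text{if it has no negative polynomial.}
\end{cases}$$
The supremum is attained in the first case, and also in the second if $K$ is finite.
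\end{thm}
\begin{proof}
By Propositions~\ref{prop:strategy2curve} and~\ref{prop:curve2strategy}, $\gamma_K(G)$ is the supremum of $n\,m(g)/d(g)$ over anchored non-units $g$. Since $m$ and $d$ are additive, we may restrict to irreducible $g$. Such a $g$ has $n\,m(g)/d(g)>\sqrt n$ exactly when it is negative. So in the first case the supremum is attained at $f$, which is unique by Proposition~\ref{prop:bezout}. In the third case the supremum is at most $\sqrt n=\varepsilon$.

In the second case every anchored $g$ is coprime to $f$, so Proposition~\ref{prop:bezout} gives $n\,m(g)/d(g)\le d(f)/m(f)=\varepsilon$. Proposition~\ref{prop:existence} gives the matching lower bound in the last two cases, and the remaining claim about attainment.
\end{proof}

A negative polynomial of large multiplicity can only just be negative. The proof is a toric form of the differentiation argument of \cite{EL}.

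\begin{prop}
\label{prop:derivative}
If $f\in K[\Lambda]$ is irreducible, then $n\,m(f)(m(f)-1)\le d(f)^2$.
\end{prop}
\begin{proof}
Multiply $f$ by a unit so that its constant term is non-zero. Now $f$ is not constant, nor is it a $p$th power in characteristic $p$. So $g=u_i\,\partial f/\partial u_i$ is non-zero for some $i$. We have $m(g)\ge m(f)-1$. The monomials of $g$ form a proper subset of those of $f$, so $d(g)\le d(f)$. If $f$ divided $g$, the quotient would have degree $0$ and be a monomial, which is impossible as $g$ has fewer terms. Now apply Proposition~\ref{prop:bezout}.
\end{proof}

Finding a polynomial of bounded degree and given multiplicity is a problem of linear algebra over the prime field. If a search up to multiplicity $M$ finds the negative polynomial, it gives $\gamma_K(G)$ exactly. If not, Proposition~\ref{prop:derivative} shows that $\gamma_K(G)$ is within a factor $\sqrt{1+1/M}$ of $\sqrt n$.

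\begin{cor}
\label{cor:clock}
Let $0<a<r<n$ with $\gcd(a,r)=1$.
\begin{itemize}
\item If $n\ge r^2$, then $N_n(\{a,r\})$ has a linear solution, of some block length, over every finite field.
\item If $n<r^2-r\gcd(n,r)$, then $\gamma_K(G(n;a,r))<r$ for every field $K$. So the network has no linear solution of any block length.
\end{itemize}
\end{cor}
\begin{proof}
The vector $(r,-a)\in\Lambda$ is primitive. By (\ref{eq:binomial}) its binomial has degree $r$ and is not anchored. If $n>r^2$, this binomial is negative, and we apply Theorems~\ref{thm:linear} and~\ref{thm:riis}. If $n=r^2$, let each node $k$ copy node $k-r$.

Now suppose that $n<r^2$ and $\gamma_K\ge r$. Then $\gamma_K>\sqrt n$, so there is an anchored negative polynomial, whose degree $d$ and multiplicity $m$ satisfy $nm\ge rd$. It is coprime to the binomial, so $nm=rd$ by Proposition~\ref{prop:bezout}. Hence $m\ge r/\gcd(n,r)$. Proposition~\ref{prop:derivative} now gives
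$$\frac n{r^2}=\frac{d^2}{nm^2}\ge1-\frac1m\ge1-\frac{\gcd(n,r)}r.\qedhere$$
\end{proof}

\section{Analysis of a specific case}

Atkins \cite{Atkins} solved $N_7(\{1,3\})$ over $\F_2$, and checked by computer that it has no linear solution of block length one over $\F_3$. Theorem~\ref{thm:linear} shows that longer blocks do not help, and measures the loss.

\begin{ex}
\label{ex:seven}
Let $G=G(7;1,3)$, and let $K$ be algebraically closed with characteristic different from $2$ and $7$. We show that $\gamma_K(G)=8/3$.

Here $Z=\{(\zeta,\zeta^3):\zeta^7=1\}$. Substituting $(x,y)=(T,T^3)$ shows that if three points of $Z$ lie on a line, or six on a conic, then their parameters $\zeta$ sum to zero. Six cannot sum to zero, because all seven do. Up to scaling and the choice of a primitive root $\zeta$, a sum of three is $1+\zeta+\zeta^2$ or $1+\zeta+\zeta^3$. The first is non-zero as $\zeta^3\ne1$, and the second is non-zero as
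$$(1+\zeta+\zeta^3)(1+\zeta^{-1}+\zeta^{-3})=2.$$
So a line contains at most two points of $Z$, and a conic at most five.

The cubic $g=x^3+y^3-xy^2-x^2-y+1$ is singular at $(1,1)$, and it passes through $Z$ because $g(T,T^3)=(T^7-1)(T^2-1)$. Its multiplicities on $Z$ sum to at least $8$, whereas those of a reducible cubic sum to at most $7$. So $g$ is irreducible, and its only singularity is a double point at $(1,1)$.

The seven cubics $g(\zeta x,\zeta^3y)$ have different singular points, and the substitutions $(x,y)\mapsto(\zeta x,\zeta^3y)$ permute them transitively. Their product $f$ therefore lies in $K[\Lambda]$ and is irreducible there. It is anchored, with $d(f)=21$. As $7\ne0$ in $K$, the functions $u_1-1$ and $u_2-1$ are local coordinates on the plane at $(1,1)$, so $m(f)=8$. Since $21^2<7\cdot8^2$, the polynomial $f$ is negative, and $\gamma_K(G)=7\cdot8/21=8/3$.
\end{ex}

\section{General Strategies}

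When the negative polynomial is a binomial, Theorem~\ref{thm:linear} gives the same answer over every field. We now prove that this answer bounds arbitrary strategies as well. The first case is the usual feedback vertex set bound.

\begin{lem}
\label{lem:mixed}
If $\Lambda$ contains a vector $(i,j)$ of norm $w$ with $ij<0$, then $\gn(G,s)\le w$ for all $s$.
\end{lem}
\begin{proof}
By symmetry we may assume that the vector is $\lambda=(w,-\beta)$ with $0<\beta\le w$. Put $\ell(i,j)=\beta i+wj$. The strip $0\le\ell<w$ has one point in each column, and so $w$ points modulo $\lambda$. Adding $e_1$ or $e_2$ increases $\ell$ by at least $1$ and at most $w$. By (\ref{eq:rule}) and descending induction on $\ell$, the values on the strip determine the values on the half-plane $\ell<w$. This half-plane meets every coset of $\Lambda$.
\end{proof}

In the second case the bound need not be an integer, so a feedback vertex set will not do. We cut the torus $\Z^2/\Lambda$ along a directed cycle, and glue together fixed points that agree on this cycle. The gluing is in the spirit of the conditionally independent copies of Zhang and Yeung \cite{ZY}.

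\begin{prop}
\label{prop:cycle}
If $\Lambda$ contains a primitive vector $\lambda=(\alpha,\beta)$ with $\alpha,\beta\ge0$, and $w=\alpha+\beta$, then $\gn(G,s)\le\max(w,n/w)$ for all $s$.
\end{prop}
\begin{proof}
Fix a strategy. Put $\ell(i,j)=\alpha j-\beta i$, and call $i+j$ the \emph{level} of $(i,j)$. Extend $\lambda$ to a basis $\lambda,\mu$ of $\Lambda$ with $\ell(\mu)=n$. The vector $\eta=(-1,1)$ has level $0$ and $\ell(\eta)=w$. If $\tau$ is the level of $\mu$, then comparing levels and values of $\ell$ gives
\begin{equation}
\label{eq:period}
n\eta=w\mu-\tau\lambda.
\end{equation}
Define the \emph{seams}
$$S_k=\{v\in\Z^2: kn\le\ell(v)<kn+w\}=S_0+k\mu.$$
A \emph{pattern} is a $\lambda$-periodic function $\omega:S_0\to\Sigma$. Let $c(\omega)$ be the number of fixed points which restrict to $\omega$. We must bound $\sum_\omega c(\omega)$.

First we glue. Let $X^0,\dots,X^{w-1}$ be fixed points with the same pattern $\omega$, and read superscripts modulo $w$. They agree on every seam. Define
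$$\widetilde X_v=X^k_v\qquad\text{when } kn\le\ell(v)<(k+1)n.$$
Then $\widetilde X$ agrees with $X^k$ on the wider band $kn\le\ell<(k+1)n+w$. The values of $\ell$ at $v$, $v+e_1$ and $v+e_2$ lie between $\ell(v)-\beta$ and $\ell(v)+\alpha$, so these three points lie in one such wider band. Hence $\widetilde X$ solves (\ref{eq:rule}). It has periods $\lambda$ and $w\mu$, and by (\ref{eq:period}) it has period $n\eta$. Each band meets every coset of $\Lambda$, so we obtain $c(\omega)^w$ distinct solutions $\widetilde X$.

Each $\widetilde X$ is determined by its values at $n$ consecutive points of level $0$. Indeed, the period $n\eta$ gives all of level $0$, the rule (\ref{eq:rule}) gives the negative levels, and the period $\lambda$ gives the rest.

Next we show that $\omega$ can be read at $w$ places along level $0$. Since $\ell(\eta)=w$, each seam has exactly one point on each level. Let $q_k$ be the point of $S_k$ on level $1-w$. If $v\in S_k$, then $v+e_1\in S_k$ when $\ell(v)-kn\ge\beta$, and $v+e_2\in S_k$ otherwise. So the points of $S_k$ on levels $1-w,\dots,0$ lie in the triangle
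$$q_k+\{(i,j): i,j\ge0,\ i+j\le w-1\}.$$
These $w$ points represent $S_k$ modulo $\lambda$. Write $q_{k+1}-q_k=n_k\eta$. Then $|n_k-n/w|<1$, and $n_0+\dots+n_{w-1}=n$ because $q_w=q_0+n\eta$. For $0\le k<w$ let
$$J_k=\{q_k+(w-1)e_1+i\eta: 0\le i<\max(w,n_k)\}.$$
The intervals $J_k$ together cover $n$ consecutive points of level $0$. If $n\ge w^2$ then every $n_k\ge w$, and if $n\le w^2$ then every $n_k\le w$. Therefore
\begin{equation}
\label{eq:total}
|J_0|+\dots+|J_{w-1}|=\max(w^2,n).
\end{equation}
Moreover $J_k$ contains the side of the $k$th triangle on level $0$. So any word in $\Sigma^{J_k}$ yields values on that triangle by (\ref{eq:rule}), then a $\lambda$-periodic function on $S_k$, and then a pattern after translation by $-k\mu$. Let $\nu_k(\omega)$ be the number of words which yield $\omega$. Then $\sum_\omega\nu_k(\omega)=s^{|J_k|}$.

Finally we count. A solution $\widetilde X$ glued from the pattern $\omega$ is determined by its restrictions to $J_0,\dots,J_{w-1}$, and each of these restrictions yields $\omega$. Hence $c(\omega)^w\le\prod_k\nu_k(\omega)$. By H\"older's inequality and (\ref{eq:total}),
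$$\sum_\omega c(\omega)\le\sum_\omega\prod_{k=0}^{w-1}\nu_k(\omega)^{1/w}\le\prod_{k=0}^{w-1}\Big(\sum_\omega\nu_k(\omega)\Big)^{1/w}=s^{\max(w,\,n/w)}.\qedhere$$
\end{proof}

\begin{thm}
\label{thm:general}
Let $G=G(n;a,b)$, and let $(i,j)$ be a shortest non-zero vector of $\Lambda$, with norm $w$. If $w^2\le n$, then for every field $K$
$$\gn(G)=\gamma_K(G)=\begin{cases}w&\text{if } ij<0,\\ n/w&\text{if } ij\ge0.\end{cases}$$
If $w^2>n$, then $\sqrt{3n/4}\le n/w\le\gn(G)\le w\le\sqrt{4n/3}$.
\end{thm}
\begin{proof}
A shortest vector is primitive, so the upper bounds on $\gn(G)$ follow from Lemma~\ref{lem:mixed} and Proposition~\ref{prop:cycle}. Let $g=1-x^iy^j$, and recall that $\gn(G)\ge\gamma_{\F_2}(G)$.

If $w^2<n$, then $g$ is negative, and Theorem~\ref{thm:linear} with (\ref{eq:binomial}) gives the stated value of $\gamma_K(G)$.

If $w^2\ge n$, then any negative polynomial $f$ is coprime to $g$. Proposition~\ref{prop:bezout} gives $n/w\le d(f)/m(f)<\sqrt n$. When $w^2=n$ this is impossible, so $\gamma_K(G)=\sqrt n=w=n/w$. When $w^2>n$, it shows that $\gamma_K(G)\ge n/w$ in each case of Theorem~\ref{thm:linear}. Finally, Minkowski's theorem gives $3w^2\le4n$.
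\end{proof}

If $n$ is prime, every shift graph on $n$ vertices is isomorphic to some $G(n;1,b)$.

\begin{cor}
\label{cor:density}
As $n\to\infty$ through the primes, the proportion of $b\in\{2,\dots,n-1\}$ for which $G(n;1,b)$ has $w^2\le n$ tends to $9/\pi^2$.
\end{cor}
\begin{proof}
Consider the pairs $\pm(i,j)$ with $\gcd(i,j)=1$ and $\|(i,j)\|<\sqrt n$, other than $\pm(1,0)$, $\pm(0,1)$ and $\pm(1,-1)$. Each lies in the lattice of $G(n;1,b)$ for exactly one $b\in\{2,\dots,n-1\}$. No lattice contains two of them, since the negative polynomial is unique. Conversely, if $w^2\le n$ then a shortest vector is of this form, because $n$ is prime. The hexagon of radius $\sqrt n$ has area $3n$, and coprime pairs have density $6/\pi^2$. So there are $(9/\pi^2+o(1))n$ such pairs.
\end{proof}

The value of $\gn(G)$ for general $G$ with $w^2>n$ remains open. Example~\ref{ex:seven} shows that in this range even the linear answer can depend on the characteristic. Our last example shows that the third case of Theorem~\ref{thm:linear} occurs with $w^2>n$, and that deciding when it occurs includes a known conjecture.

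\begin{ex}
The lattice of $G=G(105^2;67,112)$ has basis $(245,-245)$, $(-112,67)$, and its shortest vectors have norm $112$. In this basis $\Delta$ has vertices $(0,0)$, $(-112,-245)$ and $(-67,-245)$. After scaling and translation these become $(3,7)$, $(c,0)$ and $(c+9/7,0)$, with $c=-1/5$. For rational $c\in[-4/15,-16/105]$ and in characteristic $0$, every irreducible curve on $\widetilde Y$ other than $E$ has positive self-intersection \cite[Theorem 1.1]{GGK2}. Hence $\gamma_\Q(G)=105$, and by Proposition~\ref{prop:strategy2curve} no linear strategy over $\Q$ attains this rate.

The lattice of $G'=G(1170;820,261)$ is defined by $9\mid i$, $10\mid j$ and $13\mid i+j$. So its surface $Y$ is the weighted projective plane $\PP(9,10,13)$. It is conjectured that, in characteristic $0$, the blow-up of this plane has no negative curve other than $E$; see \cite{KM,GGK2}. By Theorem~\ref{thm:linear}, this conjecture holds if and only if $\gamma_\Q(G')$ is irrational, in which case $\gamma_\Q(G')=\sqrt{1170}$.
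\end{ex}

\end{document}
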